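\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

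\title{An Elementary Performance Analysis of the LASSO\\ under Matrix Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse signal $\xv_0\in\R^n$ is to be estimated by the LASSO from noisy measurements $\yv=\Hm\xv_0+\zv\in\R^m$, using only a perturbed copy of the Gaussian matrix $\Hm$. Alrashdi, Ben Atitallah, Al-Naffouri and Alouini obtained the limits of the mean squared error and of the support recovery rates in this model from the Convex Gaussian Min-max Theorem. We give a short and self-contained proof of their formulas that uses neither Gaussian comparison inequalities nor message passing. A change of variables in the optimality conditions shows that the LASSO soft-thresholds a multiple of the signal plus an effective noise, whose density is at most a polynomial factor times a Gaussian density, outside a negligible event. The formulas then follow from tail bounds for sums of independent variables.
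\end{abstract}

\section{Introduction}

The LASSO \cite{Tib96} is a standard estimator of a $k$-sparse signal $\xv_0\in\R^n$ observed through $\yv=\Hm\xv_0+\zv\in\R^m$, where $\zv$ is noise. When the receiver has only an approximation $\Am$ of the measurement matrix $\Hm$, it computes
\begin{equation}\label{lasso}
\hat\xv=\arg\min_{\xv}\ \tfrac12\|\yv-\Am\xv\|^2+\lambda\|\xv\|_1
\end{equation}
for some $\lambda>0$. For $\Am=\Hm$, early work bounded the error up to constant factors; see, e.g., \cite{BRT}. The exact limit for Gaussian matrices was established by Bayati and Montanari \cite{BM}, who tracked the Approximate Message Passing (AMP) algorithm and showed that it approaches $\hat\xv$. A second proof grew out of Gordon's comparison inequality \cite{Gor} and its convex form, the Convex Gaussian Min-max Theorem (CGMT) \cite{Sto,TAH,MM}; see \cite{Mei} for an exposition.

Alrashdi et al.\ \cite{ABAA} treated the case $\Am=\sqrt{1-\epsilon^2}\,\Hm+\epsilon\Om$, with a Gaussian error matrix $\Om$, and outlined a proof that applies the CGMT twice. One application can be saved, because conditioning on $\Am$, as in \cite{KMZ}, turns the uncertainty into additional noise. This reduction followed by the CGMT analysis is the simplest route that we know from earlier work. It still requires Gordon's theorem, a restriction to compact sets, exchanges of minima and maxima, convergence of an auxiliary optimization, and a stability argument to pass from optimal values to minimizers.

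In this work, we prove the results of \cite{ABAA} without any of these steps, by computing the density of the solution. The only determinant that appears is bounded by the Cauchy--Binet formula. After completing a square, the density is at most a polynomial factor times a Gaussian density times a Poisson probability (Lemma~\ref{key}). The Gaussian factor makes the LASSO behave like a scalar denoiser, and the Poisson factor fixes its threshold. Only textbook calculus and probability are assumed.

Several ingredients are known. Using the optimality conditions of the LASSO as a change of variables is the idea of Zhou's estimator augmentation \cite{Zhou}, developed further in \cite{Tian}. Our density formula is also of Kac--Rice type. The closest work in spirit is that of Asgari, Montanari and Saeed \cite{AMS}, who follow \cite{MBB} in applying the Kac--Rice formula to smooth empirical risks, and who locate the minimizer with the help of random matrix theory and a rate function. Writing $\hat\xv$ as a soft-thresholded ``debiased'' vector is standard, as is the link between the limiting equations and a scalar saddle point \cite{BM,TAH,MM,MH}. To our knowledge, the new part is Lemma~\ref{key} and the short proof that it permits.

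\section{Problem Setup}

\subsection{Performance Metrics}

The \textbf{mean squared error} (MSE) is $\frac1n\|\hat\xv-\xv_0\|^2$. For \textbf{support recovery}, the entries of $\hat\xv$ are compared with a threshold $\xi>0$. If $S_0$ is the support of $\xv_0$, the success rates on and off $S_0$ are
\[
\Phi_{\xi,\mathrm{on}}(\hat\xv)=\frac1k\sum_{i\in S_0}\one_{\{|\hat x_i|\ge\xi\}},
\qquad
\Phi_{\xi,\mathrm{off}}(\hat\xv)=\frac1{n-k}\sum_{i\notin S_0}\one_{\{|\hat x_i|\le\xi\}} .
\]

\subsection{Working Assumptions}\label{assume}

The signal vanishes outside a set $S_0$ of $k$ indices, on which its entries are iid with a law $p$ of second moment one. The matrices $\Hm,\Om\in\R^{m\times n}$ have iid $\N(0,1/n)$ entries, and $\zv$ has iid $\N(0,\sigma_{\zv}^2)$ entries with $\sigma_{\zv}>0$. These four objects are independent. The available matrix is $\Am=\gamma\Hm+\epsilon\Om$, where $\epsilon^2\in[0,1)$ and $\gamma=\sqrt{1-\epsilon^2}$. As $n\to\infty$, we let $m/n\to\delta\in(0,\infty)$ and $k/n\to\kappa\in(0,1)$.

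\subsection{Notation}

Let $X_{\mathrm{on}}\sim p$ be a typical entry on the support. Let $X_0$ be a typical entry of the whole signal, equal to $0$ with probability $1-\kappa$ and drawn from $p$ otherwise. (Both are written $X_0$ in \cite{ABAA}; we separate them as the numerical section of that paper does.) The variable $Z\sim\N(0,1)$ is independent of both, and $Q(x)=\P[Z>x]$. We abbreviate
\[
\Theta=\gamma X_0,\qquad \sigma^2=\sigma_{\zv}^2+\epsilon^2\kappa .
\]
The minimum of $\frac12(x-u)^2+\chi|x|$ over $x$ is denoted by $e(u;\chi)$. It is attained at the soft threshold $\eta(u;\chi)=\operatorname{sign}(u)(|u|-\chi)_+$, which acts entrywise on vectors. We write $\phi$ for the standard Gaussian density on $\R^n$ and $\phi_\nu$ for the $\N(0,\nu^2)$ density on $\R$. A subscript $S$ selects the entries of a vector, or the columns of a matrix, with indices in $S$.

\section{Main Results}

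The following are Theorems 1 and 2 of \cite{ABAA}.

\begin{theorem}[MSE]\label{mse}
Let $\lambda>0$ and let the assumptions of Section~\ref{assume} hold. The problem $\min_{\tau>0}\max_{\beta>0}D(\tau,\beta)$, where
\begin{equation}\label{D}
D(\tau,\beta)=\frac{\beta\tau}{2}(\delta-1)+\frac{\beta(\sigma_{\zv}^2+\epsilon^2\kappa)}{2\tau}-\frac{\beta^2}{4}
+\frac\beta\tau\,\E\Big[e\Big(\gamma X_0+\tau Z;\frac{2\lambda\tau}{\beta}\Big)\Big],
\end{equation}
has a unique solution $(\tau_*,\beta_*)$. With $\chi_*=2\lambda\tau_*/\beta_*$, we have, in probability,
\[
\frac1n\|\hat\xv-\xv_0\|^2\longrightarrow
\delta\tau_*^2-\sigma_{\zv}^2+2(\gamma-1)\,\E\big[\eta(\gamma X_0+\tau_*Z;\chi_*)X_0\big].
\]
\end{theorem}

\begin{theorem}[Support recovery]\label{supp}
In the setting of Theorem~\ref{mse}, for each $\xi>0$ we have, in probability,
\[
\Phi_{\xi,\mathrm{on}}(\hat\xv)\longrightarrow\P\big[|\eta(\gamma X_{\mathrm{on}}+\tau_*Z;\chi_*)|\ge\xi\big],
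\qquad
\Phi_{\xi,\mathrm{off}}(\hat\xv)\longrightarrow1-2Q\Big(\frac{\xi}{\tau_*}+\frac{2\lambda}{\beta_*}\Big).
\]
\end{theorem}

\noindent\textbf{Remark} (Hypotheses): The law $p$ is centered in \cite{ABAA}. We do not need this, so the zero--one signals simulated there are covered. The assumption $\sigma_{\zv}>0$ is used only through $\sigma>0$.

\section{Proof of the Main Results}

Permuting the coordinates does not change the law of the metrics. We may therefore take $S_0=\{1,\dots,k\}$, fill it with the first $k$ terms of a single iid sequence, and condition on that sequence. By the strong law of large numbers, we may assume that the empirical law of these terms tends weakly to $p$ and that $\|\xv_0\|^2/n\to\kappa$. With all the problems placed on one probability space, we prove almost sure convergence. Throughout, $n$ is large and $C$ denotes constants independent of $n$.

\subsection{Removing the matrix uncertainty}

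The Gaussian matrix $\Wm=\epsilon\Hm-\gamma\Om$ is uncorrelated with $\Am$, hence independent of it, and $\Hm=\gamma\Am+\epsilon\Wm$. Put
\[
\Gm=\sqrt n\,\Am,\qquad \bv=\sqrt n\,\yv,\qquad \thv=\gamma\xv_0,\qquad
\nu^2=n\sigma_{\zv}^2+\epsilon^2\|\xv_0\|^2 ,
\]
so that $\nu^2/n\to\sigma^2$. The vector $\bv-\Gm\thv=\sqrt n(\epsilon\Wm\xv_0+\zv)$ is independent of $\Gm$ and has iid $\N(0,\nu^2)$ entries. In terms of the rows $\gv_i$ of $\Gm$, the pair $(\Gm,\bv)$ has density
\begin{equation}\label{data}
\prod_{i=1}^m\phi(\gv_i)\,\phi_\nu(b_i-\gv_i^T\thv).
\end{equation}

\subsection{Identifying the effective noise}

A vector $\xv$ solves \eqref{lasso} exactly when its residual $\rv=\bv-\Gm\xv$ satisfies
\begin{equation}\label{kkt}
\Gm^T\rv\in n\lambda\,\partial\|\xv\|_1 .
\end{equation}
We recall why the solution is almost surely unique \cite{Tib13}. By strict convexity of the loss, all solutions have the same residual, so all are supported in $J=\{j:|(\Gm^T\rv)_j|=n\lambda\}$. If $|J|>m$, the row space of an $m\times(m+1)$ submatrix of $\Gm$ contains a vector of signs, which has probability zero. So, almost surely, $|J|\le m$, the matrix $\Gm_J$ is injective, and $\hat\xv$ is unique and has $\ell\le m$ nonzero entries. Also $\rv\ne0$, since $\rv=0$ would force $\hat\xv=0$ and $\bv=0$.

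From the residual and the error we form
\begin{gather*}
R=\|\rv\|,\qquad \av=\Gm^T\rv/R,\qquad \alpha=n\lambda/R,\\
\wv=\hat\xv-\thv,\qquad \rho^2=\nu^2+\|\wv\|^2,\qquad \tau=\sqrt{\lceil\rho^2\rceil/m},\qquad t=R/\tau .
\end{gather*}
The rounding serves only to make $\tau$ discrete. Define the \emph{effective noise} $\hv=\av+\wv/\tau$. Then $\thv+\tau\hv=\hat\xv+\tau\av$, and $\av\in\alpha\,\partial\|\hat\xv\|_1$ by \eqref{kkt}. Hence
\begin{equation}\label{soft}
\hat\xv=\eta(\thv+\tau\hv;\alpha\tau).
\end{equation}

Only crude bounds on $R$ and $\rho$ are needed. The entries of $\bv$ are iid centered Gaussians with variance of order $n$. By chi-square tail bounds, $\|\Gm\|_F\le Cn$ and $1\le\|\bv\|\le Cn$, except with probability exponentially small in $n$. Comparing $\hat\xv$ with $0$ in \eqref{lasso} gives $R^2+2n\lambda\|\hat\xv\|_1\le\|\bv\|^2$. Moreover, either $\hat\xv=0$ and $R=\|\bv\|$, or $n\lambda=\|\Gm^T\rv\|_\infty\le\|\Gm\|_FR$. So, for a large constant $K$, the event
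\[
\mathcal E=\{1/K\le R\le Kn,\ \ \rho\le Kn\}
\]
fails with exponentially small probability.

The next lemma says that $\hv$ may be treated as a standard Gaussian vector, and that $t$ is close to $m-\ell$.

\begin{lemma}\label{key}
For every measurable $f:\R^n\to[0,\infty)$,
\[
\E\Big[\one_{\mathcal E}\,f(\hv)\,\ee^{(\sqrt t-\sqrt{m-\ell})^2}\Big]\le Cn^5\int_{\R^n} f\phi .
\]
\end{lemma}

\subsection{Bounding the density: proof of Lemma~\ref{key}}

Fix a set $S$ of size $\ell\le m$ and signs $\sv\in\{\pm1\}^S$. By \eqref{kkt}, a vector $\xv$ with this support and these signs is the solution, with residual $\rv$, exactly when $\|\Gm^T\rv\|_\infty\le n\lambda$ and
\begin{equation}\label{cell}
\Gm_S^T\rv=n\lambda\sv,\qquad \bv=\Gm_S\xv_S+\rv .
\end{equation}

\paragraph{Step 1: Changing variables.}
The law of $\rv$ is rotation invariant, so $r_1\neq0$ almost surely. Let $\uv$ be the first row of $\Gm_S$ and hold all other entries of $\Gm$ fixed. Equations \eqref{cell} give $(\uv,\bv)$ as a smooth function of $(\xv_S,\rv)$, which is one-to-one where $\Gm_S$ is injective. Its differential is
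\[
d\uv=-r_1^{-1}\Gm_S^T\,d\rv,\qquad d\bv=\Gm_S\,d\xv_S+d\rv+(\xv_S^Td\uv)\,\ev_1 ,
\]
where $\ev_1$ is the first basis vector. Row operations remove the last term, so the Jacobian is
\[
\left|\det\begin{pmatrix}0&-r_1^{-1}\Gm_S^T\\ \Gm_S&\Id\end{pmatrix}\right|=|r_1|^{-\ell}\det(\Gm_S^T\Gm_S).
\]
For fixed $\rv$, each column of $\Gm_S$ ranges over a hyperplane normal to $\rv$. The Euclidean volume element of this hyperplane is $R/|r_1|$ times that of the last $m-1$ coordinates. Thus
\[
d\Gm\,d\bv=R^{-\ell}\det(\Gm_S^T\Gm_S)\,d_{\rv}\Gm\,d\rv\,d\xv_S ,
\]
where $d_{\rv}\Gm$ is the Euclidean volume on $\{\Gm:\Gm_S^T\rv=n\lambda\sv\}$.

This expression, the density \eqref{data} and the vector $\av$ are unchanged by $(\Gm,\rv)\mapsto(\Um\Gm,\Um\rv)$ for orthogonal $\Um$. In polar coordinates we may therefore set $\rv=R\ev_1$ and replace $d\rv$ by $\omega_mR^{m-1}dR$, where $\omega_m=2\pi^{m/2}/\Gamma(m/2)$. The first row of $\Gm$ is then $\av$, with $\av_S=\alpha\sv$, and the other rows are unconstrained. Since $\bv-\Gm\thv=\rv+\Gm\wv$, the density of $(R,\xv_S,\av_{S^c})$ on the event that $\hat\xv$ has support $S$ and signs $\sv$ is
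\begin{equation}\label{density}
\omega_mR^{m-1-\ell}\,\phi(\av)\,\phi_\nu(R+\av^T\wv)\,I,
\qquad
I=\int\det(\Gm_S^T\Gm_S)\prod_{i=2}^m\phi(\gv_i)\phi_\nu(\gv_i^T\wv)\,d\gv_i ,
\end{equation}
over the region $\operatorname{sign}(\xv_S)=\sv$, $\|\av_{S^c}\|_\infty\le\alpha$.

\paragraph{Step 2: Averaging the determinant.}
The function $\phi(\gv)\phi_\nu(\gv^T\wv)$ is $(2\pi\rho^2)^{-1/2}$ times the centered Gaussian density with covariance $(\Id+\wv\wv^T/\nu^2)^{-1}\preceq\Id$. Draw $\gv_2,\dots,\gv_m$ independently from this density. By the Cauchy--Binet formula, $\det(\Gm_S^T\Gm_S)$ is the sum of the squares of the $\binom m\ell$ maximal minors of $\Gm_S$. Each such square is the product, over the rows of the minor, of the squared distance from the row to the span of the preceding rows. A random row has mean squared distance at most $j$ from a given subspace of codimension $j$. The row $\av_S$, if present, comes first and has squared length $\alpha^2\ell$. So each squared minor has mean at most $(1+\alpha^2)\,\ell!$, and
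\begin{equation}\label{det}
I\le(2\pi\rho^2)^{-(m-1)/2}\,(1+\alpha^2)\,\frac{m!}{(m-\ell)!}.
\end{equation}

\paragraph{Step 3: Completing the square.}
Expanding both sides shows that
\[
\|\av\|^2+\frac{(R+\av^T\wv)^2}{\nu^2}
=\|\hv\|^2+2t-\frac{\rho^2}{\tau^2}+\Big(\frac{R+\av^T\wv}{\nu}-\frac\nu\tau\Big)^2 .
\]
Dropping the last square and using $\rho^2\le m\tau^2$, we get
\begin{equation}\label{square}
\phi(\av)\,\phi_\nu(R+\av^T\wv)\le(2\pi\nu^2)^{-1/2}\,\ee^{m/2-t}\,\phi(\hv).
\end{equation}
Now restrict to one value of $\tau$. For fixed $R$ we have $\hv_S=\alpha\sv+(\xv_S-\thv_S)/\tau$ and $\hv_{S^c}=\av_{S^c}-\thv_{S^c}/\tau$, so $d\xv_S\,d\av_{S^c}=\tau^\ell d\hv$. Insert \eqref{det} and \eqref{square} in \eqref{density}, and use $R^{m-\ell}\tau^\ell=t^{m-\ell}\tau^m$. For the given $S$, $\sv$ and $\tau$, the density of $(R,\hv)$ is then at most
\begin{equation}\label{poisson}
\bigg[c_m\Big(\frac{m\tau^2}{\rho^2}\Big)^{m/2}\frac{\rho(1+\alpha^2)}{\nu}\bigg]\,
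\frac1R\cdot\frac{t^{m-\ell}\ee^{-t}}{(m-\ell)!}\cdot\phi(\hv),
\qquad c_m=\omega_m\,m!\Big(\frac{\ee}{2\pi m}\Big)^{m/2}.
\end{equation}
Stirling's formula gives $c_m\sim\sqrt2\,m$, and $(m\tau^2/\rho^2)^{m/2}\le(1+\nu^{-2})^{m/2}\le C$. On $\mathcal E$ we have $\rho/\nu\le C\sqrt n$, so the bracket is at most $Cn^{3/2}(1+\alpha^2)$. For the Poisson probability, $j!\ge(j/\ee)^j$ and $\log x\le x-1$ at $x=\sqrt{t/j}$ give
\[
t^j\ee^{-t}/j!\le\ee^{-(\sqrt t-\sqrt j)^2},
\]
which also holds for $j=0$.

It remains to add up the pieces. For fixed $R$ and $\tau$, the vector $\hv$ determines $S$ and $\sv$ by \eqref{soft}. Different pairs $(S,\sv)$ thus occupy disjoint sets of $\hv$, and summing over them costs nothing. On $\mathcal E$ the integer $m\tau^2$ takes at most $Cn^2$ values, and
\[
\int_{1/K}^{Kn}(1+\alpha^2)\,\frac{dR}{R}\le Cn^2 .
\]
The expectation in the lemma is therefore at most $Cn^{11/2}\int f\phi$. To reach the stated exponent, note that the lower bound on $R$ can be raised at no cost. Chi-square tails also show that every column of $\Gm$ has norm at most $C\sqrt n$ and that $\|\bv\|\ge\sqrt n$, except with exponentially small probability. The argument that led to $\mathcal E$ then gives $R\ge\sqrt n/K$. We include this inequality in the definition of $\mathcal E$, which lowers the last integral to $Cn$ and the total to $Cn^{9/2}\int f\phi$. Only the polynomial growth of this factor matters below. \hfill$\square$

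\subsection{Passing to the limit}

For a standard Gaussian vector $\hv$ and a bounded continuous $\psi$, Hoeffding's inequality shows that the average of $\psi(x_{0,i},h_i)$ over $i\in S_0$ deviates from $\E[\psi(X_{\mathrm{on}},Z)]$ by a given amount with exponentially small probability. The same holds off $S_0$ with limit $\E[\psi(0,Z)]$ and, by chi-square tails, for $\|\hv\|^2/n$ with limit $1$. Taking $f$ to be the indicator of such a deviation in Lemma~\ref{key}, we see that these probabilities remain exponentially small for the effective noise. Taking $f=1$ and using Markov's inequality, we also get, for $\zeta>0$,
\[
\P\big[\mathcal E,\ |\sqrt t-\sqrt{m-\ell}|>\zeta\sqrt n\big]\le Cn^5\ee^{-\zeta^2n}.
\]
Apply the Borel--Cantelli lemma, with $\psi$ in a countable convergence-determining family. Almost surely, $\mathcal E$ holds for all large $n$, and:
\begin{itemize}
\item[(a)] the empirical laws of $(x_{0,i},h_i)$ on and off $S_0$ tend weakly to the laws of $(X_{\mathrm{on}},Z)$ and $(0,Z)$, and $\frac1n(\|\xv_0\|^2+\|\hv\|^2)\to\E[X_0^2+Z^2]$;
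\item[(b)] $t/n-(m-\ell)/n\to0$.
\end{itemize}

Fix such an outcome; the rest of the proof is deterministic. By (a), the average over all $i$ of a function of $(x_{0,i},h_i)$ tends to its expectation at $(X_0,Z)$, provided that the function grows at most quadratically and is almost surely continuous at $(X_0,Z)$. The function may depend on convergent parameters if the growth bound is uniform and the continuity is joint. This is the continuous mapping theorem, with uniform integrability supplied by the convergence of second moments.

We now write $\tau_n,\alpha_n$ for $\tau,\alpha$. Since $1/\tau_n\le\sqrt m/\nu\le C$ and $\alpha_n\ge\lambda/K$, the pairs $(1/\tau_n,\alpha_n)$ stay in a compact subset of $[0,\infty)\times(0,\infty]$. Let $(c,\alpha)$ be any limit point, and set $\eta(\cdot\,;\infty)=0$. By \eqref{soft}, $\hat x_i/\tau_n=\eta(\theta_i/\tau_n+h_i;\alpha_n)$. Dividing $m\tau_n^2=\lceil\nu^2+\|\wv\|^2\rceil$ by $n\tau_n^2$ gives the first equation below in the limit. Since $t/n=\lambda/(\alpha_n\tau_n)$, property (b) gives the second:
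\begin{equation}\label{limit}
\delta=\sigma^2c^2+\E\big[(\eta(c\Theta+Z;\alpha)-c\Theta)^2\big],
\qquad
\frac{\lambda c}{\alpha}=\delta-\P\big[|c\Theta+Z|>\alpha\big].
\end{equation}
If $\alpha=\infty$, the second equation reads $0=\delta$, so $\alpha$ is finite. If $c=0$, the two equations give $\E[\eta(Z;\alpha)^2]=\P[|Z|>\alpha]$. This is impossible, because integration by parts yields $\P[|Z|>\alpha]=\E[Z\eta(Z;\alpha)]>\E[\eta(Z;\alpha)^2]$.

Hence $\tau=1/c$ and $\beta=2\lambda/\alpha$ are positive and finite. Put $V=\eta(\Theta+\tau Z;2\lambda\tau/\beta)-\Theta$. Integration by parts gives $\E[ZV]=\tau\,\P[|c\Theta+Z|>\alpha]$, so \eqref{limit} becomes
\begin{equation}\label{fixed}
\delta\tau^2=\sigma^2+\E[V^2],\qquad \beta/2=\delta\tau-\E[ZV].
\end{equation}

\subsection{Identifying the saddle point and the metrics}

For all $\tau,\beta>0$, the definition of $e$ lets us rewrite \eqref{D} as
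\[
D(\tau,\beta)=\frac{\beta\delta\tau}{2}+\frac{\beta\sigma^2}{2\tau}-\frac{\beta^2}{4}
+\E\Big[\min_{v}\Big\{\frac{\beta v^2}{2\tau}-\beta Zv+2\lambda|\Theta+v|\Big\}\Big].
\]
The expression in braces is jointly convex in $(v,\tau)$ and affine in $\beta$. With the terms $\beta\sigma^2/(2\tau)$ and $-\beta^2/4$, this makes $D$ strictly convex in $\tau$ and strictly concave in $\beta$. The minimum is attained only at $v=V$, and $|V|\le\tau|Z|+2\lambda\tau/\beta$. We may thus differentiate under the expectation with $v$ held at $V$:
\[
\partial_\tau D=\frac{\beta}{2\tau^2}\big(\delta\tau^2-\sigma^2-\E[V^2]\big),\qquad
\partial_\beta D=\frac{\delta\tau^2+\sigma^2+\E[V^2]}{2\tau}-\frac\beta2-\E[ZV].
\]
So \eqref{fixed} says that $\nabla D=0$. In particular, $D$ has a critical point $(\tau_*,\beta_*)$. At any critical point, strict convexity and concavity give
\[
D(\tau_*,\beta)<D(\tau_*,\beta_*)<D(\tau,\beta_*)\qquad(\tau\ne\tau_*,\ \beta\ne\beta_*),
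\]
so that point is the unique solution of the min-max problem. All limit points therefore coincide, and $\tau_n\to\tau_*$, $\alpha_n\tau_n\to\chi_*$.

Let $\hat X=\eta(\Theta+\tau_*Z;\chi_*)$. By \eqref{soft} and (a), the MSE tends to
\[
\E[(\hat X-X_0)^2]=\E[(\hat X-\Theta)^2]+\epsilon^2\kappa+2(\gamma-1)\E[\hat XX_0].
\]
By \eqref{fixed}, the first two terms on the right add up to $\delta\tau_*^2-\sigma_{\zv}^2$. This proves Theorem~\ref{mse}.

Finally, \eqref{soft} shows that comparing $|\hat x_i|$ with $\xi$ is the same as comparing $|\gamma x_{0,i}+\tau_nh_i|$ with $\xi+\alpha_n\tau_n$. The variables $\gamma X_{\mathrm{on}}+\tau_*Z$ and $\tau_*Z$ have no atoms. By (a), the two recovery rates tend to $\P[|\gamma X_{\mathrm{on}}+\tau_*Z|\ge\xi+\chi_*]$ and $\P[|\tau_*Z|\le\xi+\chi_*]$, which are the limits in Theorem~\ref{supp}. \hfill$\square$

\section{Conclusion}

We derived the limiting MSE and support recovery rates of the LASSO with an uncertain Gaussian matrix from one bound on the density of its solution. The existence and uniqueness of the scalar saddle point came out of the same argument. The computation relies on Gaussian noise, the quadratic loss and the piecewise linear penalty, so it does not replace the CGMT for general convex estimators.

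\end{document}
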